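\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{property}{Property}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}_N}

\begin{document}

\title{\bf Minimax estimation of the memory parameter in the presence of outliers using a clipped increment statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The increment ratio statistic and several wavelet methods are used as robust estimators of the memory parameter $d$. We determine how robust such an estimator can be, for stationary Gaussian processes in the semiparametric frame with smoothness $\beta$. Firstly, if a proportion $\eps$ of the $N$ observations is replaced by arbitrary values, the minimax rate is, up to constants,
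$$N^{-\beta/(2\beta+1)}+(\eps\,\ell)^{2\beta/(2\beta+1-2d)},$$
where $\ell=1$ if $d\geq 0$ and $\ell=\sqrt{\log(1/\eps)}$ if $d<0$. Secondly, this rate is attained without knowledge of $\eps$ by an estimator built from clipped increments. Finally, adaptation to $\beta$ is possible when $\eps$ is known, but every estimator loses a power of $N$ when both are unknown. The lower bounds come from a coupling under which two Gaussian processes with different memory parameters are equal at all but a small proportion of times.
\end{abstract}

\section{Introduction}
A stationary time series has memory parameter $d\in(-1/2,1/2)$ when its spectral density behaves like $c_0|\lambda|^{-2d}$ at the origin. Fractional Gaussian noises and FARIMA processes are the standard examples. If the relative error of this approximation is $O(|\lambda|^\beta)$, then $d$ can be estimated by log-periodogram regression (Robinson, 1995a), by the local Whittle method (Robinson, 1995b) or by wavelets (Moulines {\it et al.}, 2007). Giraitis {\it et al.} (1997, 2000) showed that the best rate is $N^{-\beta/(2\beta+1)}$, and that it can be reached up to a logarithm without knowing $\beta$.

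Surgailis {\it et al.} (2008) introduced the increment ratio (IR) statistic, an average of bounded and scale-free terms. Bardet and Dola (2012) derived from it an adaptive estimator and a goodness-of-fit test. Their theorems concern clean Gaussian samples, while the robustness of their method is studied by simulation. This raises two questions. How robust can an estimator of $d$ be? Can it be adaptive and robust at the same time?

Estimators designed to resist outliers were studied by Coeurjolly (2008), Molinares {\it et al.} (2009) and L\'evy-Leduc {\it et al.} (2011). The work closest to ours is Kouamo {\it et al.} (2013), where robust scale estimators are applied to wavelet coefficients in the same semiparametric frame. The limit theorems for these estimators again concern uncontaminated samples. To our knowledge, neither an optimal estimator nor a lower bound depending on the amount of contamination was available for this problem. For independent observations such a theory exists (see Chen {\it et al.}, 2018, and Liu and Gao, 2019).

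We answer both questions when $\eps N$ observations may be replaced arbitrarily. Firstly, we find the minimax rate up to constants, for all $N$, $\eps\leq1/3$, $\beta>0$ and $d\in(-1/2,1/2)$ (see Section \ref{Sec2}). Unlike the rate for clean samples, it depends on $d$, and a logarithmic factor appears exactly when $d<0$. Secondly, we attain this rate with a data-driven window that does not use $\eps$. Thirdly, we show that adaptation to $\beta$ is incompatible with optimal robustness to an unknown number of outliers (see Section \ref{Adapt}). Section \ref{Comp} compares these results with the behavior of earlier estimators, and Section \ref{proofs} contains the proofs.

\section{The clipped increment statistic and the minimax rate}\label{Sec2}
Fix $\beta>0$, $L>1$ and an interval $I=[d_0,d_1]$ with $-1/2<d_0<d_1<1/2$. Let $d\in I$ and $\eps\in[0,1/3]$. We write $d_+=\max(d,0)$, $\|x\|_0$ for the number of nonzero coordinates of a vector, and $\|\Gamma\|$ for the operator norm of a matrix.

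\medskip\noindent
{\bf Assumption $F(d,\beta)$:} {\em $X=(X_t)_{t\in\Z}$ is a stationary Gaussian process with arbitrary mean, and $\Cov(X_0,X_k)=\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda$ where, for some $c_0\in[1/L,L]$,}
\begin{equation}\label{class}
\Big|\frac{f(\lambda)}{c_0|\lambda|^{-2d}}-1\Big|\leq L|\lambda|^\beta,\qquad 0<|\lambda|\leq\pi .
\end{equation}
{\bf Assumption $O(\eps)$:} {\em The observed random vector $Y=(Y_1,\ldots,Y_N)$ satisfies $\|Y-(X_1,\ldots,X_N)\|_0\leq\eps N$.}

\medskip\noindent
Let $\F(d,\beta)$ be the set of spectral densities satisfying (\ref{class}). The risk of an estimator $\widehat d$ at $f\in\F(d,\beta)$ is
$$\Risk(\widehat d,f,\eps):=\sup\E\big(\widehat d(Y)-d\big)^2,$$
where the supremum is over the mean of $X$ and over all $Y$ satisfying Assumption $O(\eps)$.

\begin{rem}
Apart from the bounds on $c_0$, the class (\ref{class}) is that of Giraitis et al. (1997). Assumption $O(\eps)$ is the replacement model of Donoho and Huber (1983). The positions and the values of the outliers may depend on the whole path of $X$.
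\end{rem}

Fix a nonzero $\mathcal C^\infty$ taper $w:\R\to[0,1]$ supported in $[0,1]$. Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $I$, $\beta$, $L$ and $w$. For an integer window $m\leq N/4$, let $n=\lfloor N/m\rfloor-1$ and
$$a_t=\frac{w(t/m)}{\sqrt m},\qquad D_t=X_{t+m}-X_t,\qquad \Delta_t=Y_{t+m}-Y_t,\qquad S_k=\sum_{t=1}^m a_tD_{km+t},\qquad \sigma_m^2=\Var(S_0).$$
Lemma \ref{second} shows that $\log_2(\sigma_{2m}/\sigma_m)=d+O(m^{-\beta})$. It also provides constants $V,s_0>0$ such that, for $m$ large enough,
\begin{equation}\label{Vs}
\Var(D_t)\leq V,\qquad \|\Cov(D_1,\ldots,D_{nm})\|\leq Vm^{2d_+},\qquad \sigma_m\geq 2s_0m^d .
\end{equation}
We estimate $\sigma_m$ in two stages.

\medskip\noindent
{\bf Clipping.} Let $M_m=\sqrt{2V(\beta+1)\log m}$ and $\psi_m(x)=\max(-M_m,\min(x,M_m))$. The clipped increment statistic is
\begin{equation}\label{clip}
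\widetilde\sigma_m:=\sqrt{\frac\pi2}\;\frac1n\sum_{k=0}^{n-1}\Big|\sum_{t=1}^m a_t\,\psi_m(\Delta_{km+t})\Big| .
\end{equation}
This is a variant of the absolute moment method (see Taqqu {\it et al.}, 1995), in which the increments are clipped before they are summed.

\medskip\noindent
{\bf Correction.} This stage only serves to remove a logarithm when $d\geq0$. If $\widetilde\sigma_m<s_0$, set $\widehat\sigma_m=\widetilde\sigma_m$. Otherwise let $s\in\{2^j:j\in\Z\}$ satisfy $\widetilde\sigma_m\leq s<2\widetilde\sigma_m$. With $\Phi(x)=\sqrt{1+x^2}$ and $n'=(n-1)m$, compute
$$\widehat T=\frac1n\sum_{k=0}^{n-1}\Phi\Big(\frac1s\sum_{t=1}^m a_t\sin\Delta_{km+t}\Big),\qquad
\widehat\rho_0=\frac1{n'}\sum_{t=1}^{n'}\cos\Delta_t,\qquad
\widehat\rho_k=\frac1{n'}\sum_{t=1}^{n'}\cos(\Delta_t-\Delta_{t+k})$$
for $1\leq k<m$. Put $V'=V/s_0^2$. Let $\mathcal K_s$ be the compact convex set of positive semidefinite matrices $\Gamma=(\gamma_{|i-j|})_{1\leq i,j\leq m}$ such that $\gamma_0\leq V$ and $\|\Gamma\|\leq V's^2$. For $G\sim\mathcal N(0,\Gamma)$, the Gaussian values of these statistics are
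$$T(\Gamma)=\E\,\Phi\Big(\frac1s\sum_{t=1}^m a_t\sin G_t\Big),\qquad \rho_0(\Gamma)=e^{-\gamma_0/2},\qquad \rho_k(\Gamma)=e^{\gamma_k-\gamma_0}.$$
With the norm $\|x\|_*=|x_0|+(m^{-1}\sum_{k=1}^{m-1}x_k^2)^{1/2}$, let $\widehat\Gamma$ be a measurable minimizer on $\mathcal K_s$ of the continuous function
\begin{equation}\label{Q}
Q_s(\Gamma):=|\widehat T-T(\Gamma)|+\frac{\sqrt m}{s}\,\|\widehat\rho-\rho(\Gamma)\|_* ,
\end{equation}
and set $\widehat\sigma_m=(a^\top\widehat\Gamma a)^{1/2}$ with $a=(a_1,\ldots,a_m)^\top$. Fitting robust statistics to their model values is a classical idea (see Donoho and Liu, 1988, and de Luna and Genton, 2001).

\medskip
Finally, let $\widehat d_N(m)$ be the point of $[-1/2,1/2]$ closest to $\log_2(\widehat\sigma_{2m}/\widehat\sigma_m)$, with $\widehat d_N(m)=0$ if $\widehat\sigma_m\widehat\sigma_{2m}=0$. Define
$$\ell_d(x):=1\quad\mbox{if }d\geq0,\qquad\qquad \ell_d(x):=\sqrt{\log x}\quad\mbox{if }d<0 .$$

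\begin{property}\label{fixed}
There exist a power of two $m_0\geq4$ and constants $b,c_1,C>0$ with the following property. Let Assumption $F(d,\beta)$ hold with $d\in I$, and let $m_0\leq m\leq N/8$. Then there is a random variable $\xi_m\geq0$, which is a function of $X$ and satisfies $\E\xi_m^2\leq Cm/N$, such that
\begin{equation}\label{fixedbound}
|\widehat d_N(m)-d|\leq b\,m^{-\beta}+C\,\eps\,\ell_d(m)\,m^{1/2-d}+\xi_m
\end{equation}
whenever Assumption $O(\eps)$ holds and $\eps\sqrt{\log m}\;m^{1/2-d}\leq c_1$. If the correction stage is omitted, the same bound holds with $\sqrt{\log m}$ in place of $\ell_d(m)$.
\end{property}

The next theorem shows that the second term of (\ref{fixedbound}) is unavoidable. For real $m\geq3$ and $\delta>0$, consider the following pair, of the kind used by Giraitis {\it et al.} (1997):
\begin{equation}\label{pair}
f_0(\lambda)=|\lambda|^{-2d},\qquad f_1(\lambda)=|\lambda|^{-2d}\max\big(1,(m|\lambda|)^{-2\delta}\big).
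\end{equation}
The memory parameters are $d$ and $d+\delta$. Let $\delta_d=(1-2d)/8$ if $d\geq0$ and $\delta_d=|d|/4$ if $d<0$.

\begin{thm}\label{coupling}
Let $-1/2<d<1/2$, $m\geq3$ and $0<\delta\leq\delta_d$. There exists a jointly stationary process $(X^0_t,X^1_t)_{t\in\Z}$ such that each $X^j$ is a centered Gaussian process with spectral density $f_j$, and
$$\Pr(X^0_t\neq X^1_t)\leq C_d\,\frac{\delta\,m^{d-1/2}}{\ell_d(m)},$$
where $C_d$ depends only on $d$.
\end{thm}

\begin{rem}
This is a bound on Ornstein's $\bar d$ distance, and it produces stationary replacement outliers in the sense of Martin and Yohai (1986). For $d=0$ it also follows from the inequality of Marton (1986) for product measures. Gray et al. (1975) computed the quadratic analogue of $\bar d$ for Gaussian processes, which here corresponds to moving every observation by about $\delta m^{d-1/2}$. Theorem \ref{coupling} replaces these small moves by rare ones, and gains a factor $\sqrt{\log m}$ when $d<0$.
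\end{rem}

Now define, with $\omega=0$ when $\eps=0$,
\begin{equation}\label{rate}
\omega(d,\beta,\eps):=\big(\eps\,\ell_d(1/\eps)\big)^{\frac{2\beta}{2\beta+1-2d}},\qquad r_N(d,\beta,\eps):=N^{-\frac{\beta}{2\beta+1}}+\omega(d,\beta,\eps).
\end{equation}
Both quantities are nonincreasing in $d$. Our main result is the following.

\begin{thm}\label{minimax}
For all $N\geq1$ and $\eps\in[0,1/3]$,
$$c\;r_N(d_0,\beta,\eps)^2\;\leq\;\inf_{\widehat d}\;\sup_{d\in[d_0,d_1]}\;\sup_{f\in\F(d,\beta)}\Risk(\widehat d,f,\eps)\;\leq\;C\;r_N(d_0,\beta,\eps)^2 .$$
\end{thm}

\begin{rem}
Since the interval is arbitrary, $r_N(d,\beta,\eps)$ is the optimal rate at every $d$. Uniform consistency is possible if and only if $\eps\to0$. The rate for clean samples is preserved if and only if the number of outliers satisfies
\begin{equation}\label{free}
\eps N=O\Big(N^{\frac12+\frac d{2\beta+1}}\big/\ell_d(N)\Big).
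\end{equation}
\end{rem}

\begin{rem}
The rate can be interpreted as follows. A sum of $m$ increments has size $m^{d+1/2}$, so after clipping at level $M$ about $m^{d+1/2}/M$ outliers are needed to disturb it. Clipping at a constant level creates a noise of size $\sqrt m$. When $d<0$ this noise hides the sum, and the level has to grow like $\sqrt{\log m}$. Theorem \ref{minimax} shows that no other method avoids this cost.
\end{rem}

\section{Adaptive versions of the estimator}\label{Adapt}
The best window in (\ref{fixedbound}) depends on $\eps$, $d$ and $\beta$. We first suppose that $\beta$ is known. Let $\mathcal M_N$ be the set of powers of two in $[m_0,N/8]$. Let $\widehat m$ be the smallest $m$ such that $m,2m\in\mathcal M_N$ and
$$|\widehat d_N(2m)-\widehat d_N(m)|>4b\,m^{-\beta},$$
and let $\widehat m=\max\mathcal M_N$ if there is no such $m$. Set $\widehat d_N:=\widehat d_N(\widehat m)$, or $\widehat d_N:=0$ if $\mathcal M_N$ is empty. This is a form of the method of Lepski (1990) in which the bias bound serves as the threshold, as in Liu and Gao (2019).

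\begin{thm}\label{upper}
The estimator $\widehat d_N$, which does not depend on $\eps$, satisfies
$$\Risk(\widehat d_N,f,\eps)\leq C\,r_N(d,\beta,\eps)^2$$
for all $N\geq1$, $\eps\in[0,1/3]$, $d\in I$ and $f\in\F(d,\beta)$.
\end{thm}

Next, suppose that $\eps$ is known and that $\beta$ is only known to lie in $[\beta_0,\beta_1]\subset(0,\infty)$. Compute $\widehat d_N(m)$ with the clipping level given by $\beta_1$. Let $\check d$ be the estimator of Theorem \ref{upper} for the parameters $(\beta_0,L\pi^{\beta_1})$. With $P=\min(N,1/\eps)$, put
$$d^\sharp=\min\Big(d_1,\ \check d+\frac1{\log P}\Big),\qquad t(m)=\sqrt{\frac mN}\,\log N+\eps\,\ell_{d^\sharp}(m)\,m^{1/2-d^\sharp},$$
and let $\mathcal M'=\{m\in\mathcal M_N:\,t(m)\leq m^{-\beta_0/2}\}$. Let $\widetilde m$ be the smallest $m\in\mathcal M'$ such that
$$|\widehat d_N(m')-\widehat d_N(m)|\leq A\,t(m')\quad\mbox{for all }m'\geq m\mbox{ in }\mathcal M'.$$
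Here $A$ is a sufficiently large constant depending on $I,\beta_0,\beta_1,L,w$. Set $\widetilde d_N:=\widehat d_N(\widetilde m)$, or $\widetilde d_N:=0$ if $\mathcal M'$ is empty.

\begin{prop}\label{adaptbeta}
Let $d\in I$, $\beta\in[\beta_0,\beta_1]$ and $\eps=\eps_N\to0$. Then
$$|\widetilde d_N-d|\leq C\Big(\Big(\frac{\log^2N}{N}\Big)^{\frac\beta{2\beta+1}}+\omega(d,\beta,\eps)\Big)$$
with probability tending to one, uniformly under Assumptions $F(d,\beta)$ and $O(\eps)$. The constant $C$ depends only on $I,\beta_0,\beta_1,L,w$.
\end{prop}

Thus either $\eps$ or $\beta$ may be unknown. They cannot both be unknown, and the failure already occurs at the pure power law $f_0(\lambda)=|\lambda|^{-2d}$, which belongs to $\F(d,\beta)$ for every $\beta$.

\begin{thm}\label{noadapt}
Let $\widehat d$ be any sequence of estimators that is nearly optimal on clean samples for some $\beta_0>0$, that is,
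$$\sup_{d'\in I}\ \sup_{f\in\F(d',\beta_0)}\Risk(\widehat d,f,0)\leq N^{-\frac{2\beta_0}{2\beta_0+1}+o(1)} .$$
Let $d\in[d_0,d_1)$ and $\eps=N^{-\alpha}$ with $0<\alpha<\frac12-\frac d{2\beta_0+1}$. Then there is $c>0$ such that, for $N$ large enough,
$$\Risk(\widehat d,f_0,\eps)\geq c\,\omega(d,\beta_0,\eps)^2 .$$
In particular, for every $\beta>\beta_0$ there is $\nu>0$ such that $\Risk(\widehat d,f_0,\eps)\geq N^{\nu}\,r_N(d,\beta,\eps)^2$ for $N$ large enough.
\end{thm}

\begin{rem}
A uniform oracle property of the kind sought by Bardet and Dola (2012) therefore has a price. Under these levels of contamination, the smoothest process is estimated no better than the roughest class to which the estimator adapts. Liu and Gao (2019) found a similar obstruction in pointwise density estimation from independent data.
\end{rem}

\section{Comparison with other estimators of the memory parameter}\label{Comp}
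{\bf The IR statistic.} With $B_k=\sum_{t=k+1}^{k+m}\Delta_t$, the statistic $IR_N(m)$ is the average over $0\leq k<N-3m$ of $|B_k+B_{k+m}|/(|B_k|+|B_{k+m}|)$. Let $J=\lfloor\min(\eps N,N/m)\rfloor$ and suppose $J\geq12$. For $1\leq j\leq J$, add to $X_{jm}$ either $Kj$ or $K(-1)^j$, and let $K\to\infty$. The terms with $k<(J-3)m$ tend to $1$ in the first case and to $0$ in the second. The terms with $k\geq Jm$ are unchanged. Hence the two limits of $IR_N(m)$ differ by at least $(J-6)m/N$, which is of order $\min(1,\eps m)$.

The wavelet estimators of Kouamo {\it et al.} (2013) share this weakness. Their robust step comes after the linear filter, so $O(N/m)$ outliers can spoil every coefficient at scale $m$.

A sensitivity $\eps m$ balanced against a bias $m^{-\beta}$ gives $\eps^{\beta/(\beta+1)}$. This is larger than $\omega(d,\beta,\eps)$ by a power of $1/\eps$ for every $d>-1/2$. At the usual window $m=N^{1/(2\beta+1)}$, such a sensitivity tolerates only $N^{\beta/(2\beta+1)}$ outliers at no cost. For instance, if $\beta=1$ and $d=0.4$, this number is $N^{1/3}$, whereas (\ref{free}) gives $N^{19/30}$.

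\medskip\noindent
{\bf Goodness-of-fit tests.} A preliminary test does not protect against these outliers. In the proof of Theorem \ref{minimax}, the corrupted sample coincides with a clean Gaussian sample from the model with probability at least $1/2$. Changing the constants replaces $1/2$ by any $1-\alpha<1$. A test of level $\alpha'$ over the model then rejects with probability at most $\alpha+\alpha'$.

\medskip\noindent
{\bf Scope.} The upper bounds also cover outliers that are independent of $X$, but we do not claim the lower bounds for that smaller model. The statistic (\ref{clip}) costs $O(N)$ operations per window. Used alone, it gives Theorem \ref{upper} with $\sqrt{\log(1/\eps)}$ in place of $\ell_d(1/\eps)$, by the same proof. We make no claim about the computational cost of minimizing (\ref{Q}).

\section{Proofs}\label{proofs}
We use three standard facts. Let $G\sim\mathcal N(0,\Gamma)$, let $U$ be centered and jointly Gaussian with $G$, and let $G^\theta\sim\mathcal N(0,\Gamma+\theta(\Gamma'-\Gamma))$ for $\theta\in[0,1]$. If $F$ is smooth with bounded derivatives, then
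\begin{align}
\Var F(G)&\leq\|\Gamma\|\;\E|\nabla F(G)|^2,\label{poincare}\\
\E[U\,F(G)]&=\sum_i\Cov(U,G_i)\,\E\,\partial_iF(G),\label{stein}\\
\frac{d}{d\theta}\E F(G^\theta)&=\frac12\sum_{i,j}(\Gamma'-\Gamma)_{ij}\,\E\,\partial_i\partial_jF(G^\theta).\label{interp}
\end{align}
The Poincar\'e inequality (\ref{poincare}) extends to Lipschitz functions when $\Gamma$ is invertible. Lemmas \ref{second} and \ref{compare} are proved at the end of the section.

\begin{proof}[Proof of Property \ref{fixed}]
In Steps 1 and 2, $m_0\leq m\leq N/4$, so that $nm\geq N/2$ and $n'\geq N/4$. There are at most $2\eps N$ indices $t$ with $\Delta_t\neq D_t$.

\medskip\noindent{\bf Step 1: clipping.}
We have $|\psi_m(\Delta_t)-D_t|\leq2M_m{\bf 1}_{\Delta_t\neq D_t}+(|D_t|-M_m)_+$ and $0\leq a_t\leq m^{-1/2}$. Therefore
$$|\widetilde\sigma_m-\sigma_m|\leq|A_1-\sigma_m|+2A_2+C\eps M_m\sqrt m,$$
where
$$A_1=\sqrt{\frac\pi2}\,\frac1n\sum_{k=0}^{n-1}|S_k|,\qquad A_2=\frac1{n\sqrt m}\sum_{t=1}^{nm}(|D_t|-M_m)_+ .$$
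Here $\E A_1=\sigma_m$, and $\Var A_1\leq Cm^{2d}/n$ by (\ref{poincare}) and Lemma \ref{second}. By the choice of $M_m$, both $\Pr(|D_t|>M_m)$ and $\E(|D_t|-M_m)_+$ are at most $Cm^{-\beta-1}$. Since $d>-1/2$, it follows from this and (\ref{poincare}) that
$$\E A_2\leq Cm^{-\beta-1/2}\leq Cm^{d-\beta},\qquad \Var A_2\leq \frac{Vm^{2d_+}}{n}\Pr(|D_t|>M_m)\leq\frac{Cm^{2d}}n .$$
Dividing by $\sigma_m$, we obtain a function $\xi'_m\geq0$ of $X$ with $\E\xi_m'^2\leq Cm/N$ and
\begin{equation}\label{step1}
|\widetilde\sigma_m/\sigma_m-1|\leq Cm^{-\beta}+C\eps\sqrt{\log m}\;m^{1/2-d}+\xi'_m .
\end{equation}

\noindent{\bf Step 2: correction.}
Let $\mathcal S$ be the set of numbers $s=2^j\geq s_0$ lying in $[\sigma_m/2,3\sigma_m]$. It is deterministic and has at most three elements. For $s\in\mathcal S$, (\ref{Vs}) and Lemma \ref{second} give $s_0m^{d_+}\leq s\leq C\sqrt m$. Hence $\|\Cov(D_1,\ldots,D_{nm})\|\leq V's^2$, and $\Gamma:=\Cov(D_1,\ldots,D_m)$ belongs to $\mathcal K_s$.

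Let $q_s$ be the value of $Q_s(\Gamma)$ computed from $(D_t)$ instead of $(\Delta_t)$. For these clean data, $\widehat T$ and $\widehat\rho_k$ have means $T(\Gamma)$ and $\rho_k(\Gamma)$. Their partial derivatives are bounded by $1/(ns\sqrt m)$ and $2/n'$ respectively. By (\ref{poincare}), their variances are at most $V'/n$ and $Cs^2/N$. Thus $\E q_s^2\leq Cm/N$.

Changing one increment moves $\widehat T$ by at most $2/(ns\sqrt m)$ and each $\widehat\rho_k$ by at most $4/n'$. Therefore, for the corrupted data,
$$Q_s(\Gamma)\leq q_s+C\eps\sqrt m/s .$$

Suppose now that $|\widetilde\sigma_m/\sigma_m-1|\leq1/2$ and $\widetilde\sigma_m\geq s_0$. Then the selected $s$ lies in $\mathcal S$. Lemma \ref{compare} and $Q_s(\widehat\Gamma)\leq Q_s(\Gamma)$ give
$$\Big|\frac{\widehat\sigma_m}{\sigma_m}-1\Big|\leq\frac{|a^\top(\widehat\Gamma-\Gamma)a|}{\sigma_m^2}\leq C\big(Q_s(\widehat\Gamma)+Q_s(\Gamma)\big)\leq C\eps\,m^{1/2-d}+C\sum_{s'\in\mathcal S}q_{s'} .$$
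If $d\geq0$, the condition $|\widetilde\sigma_m/\sigma_m-1|\leq1/2$ already implies $\widetilde\sigma_m\geq s_0$. If $d<0$ and $\widetilde\sigma_m<s_0$, then $\widehat\sigma_m=\widetilde\sigma_m$ and (\ref{step1}) applies. So, with $\xi''_m=\xi'_m+C\sum_{s\in\mathcal S}q_s$, in all cases
\begin{equation}\label{step2}
|\widetilde\sigma_m/\sigma_m-1|\leq\tfrac12\quad\Longrightarrow\quad|\widehat\sigma_m/\sigma_m-1|\leq Cm^{-\beta}+C\eps\,\ell_d(m)\,m^{1/2-d}+\xi''_m .
\end{equation}

\noindent{\bf Step 3.}
Choose $m_0$ large and $c_1$ small, so that the nonrandom part of each of the bounds (\ref{step1}) and (\ref{step2}) is at most $1/4$ at both windows $m$ and $2m$. If $\xi''_m+\xi''_{2m}\leq1/4$, then (\ref{step2}) applies at both windows and its right side is at most $1/2$. In this case (\ref{fixedbound}) follows from Lemma \ref{second} and the bound $|\log(1+x)|\leq2|x|$ for $|x|\leq1/2$. Otherwise $|\widehat d_N(m)-d|\leq1\leq4(\xi''_m+\xi''_{2m})$. We can thus take $\xi_m=C(\xi''_m+\xi''_{2m})$. Without the correction stage, the same argument uses only (\ref{step1}).
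\end{proof}

\begin{proof}[Proof of Theorem \ref{coupling}]
In this proof the constants depend only on $d$. Write $f_1=f_0(1+g)$ and $h=f_1-f_0$. The function $g$ vanishes for $m|\lambda|>1$. For $u=m|\lambda|\leq1$ we have $0\leq g(\lambda)\leq2\delta\,u^{-2\delta_d}\log(1/u)$. Since $2d_++4\delta_d<1$,
\begin{equation}\label{gint}
\int g(\lambda)^2\,(m|\lambda|)^{-2d_+}\,d\lambda\leq C\delta^2/m,\qquad\mbox{and hence}\qquad\int h^2/f_0\leq C\delta^2m^{2d-1}.
\end{equation}
Put $e_*=\delta m^{d-1/2}$.

\medskip\noindent{\bf Step 1: duality.}
Fix $N$, and let $P_j$ be the law of $N$ consecutive values of the centered Gaussian process with spectral density $f_j$. The metric $\|x-y\|_0$ is bounded and lower semicontinuous on $\R^N\times\R^N$. The Kantorovich--Rubinstein theorem for such metrics (Villani, 2003, Theorems 1.3 and 1.14) states that
\begin{equation}\label{KR}
\min\E\|X^0-X^1\|_0=\sup_F\Big(\int F\,dP_1-\int F\,dP_0\Big).
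\end{equation}
The minimum is over couplings of $P_0$ and $P_1$. The supremum is over measurable $F$ with $|F(x)-F(y)|\leq\|x-y\|_0$, and such functions are bounded. Convolution with a Gaussian kernel preserves this Lipschitz condition, and $P_0,P_1$ have densities. We may therefore assume that $F$ is smooth with bounded derivatives.

Let $f_\theta=f_0+\theta h$ and $\kappa(k)=\int e^{ik\lambda}h(\lambda)\,d\lambda$. By (\ref{interp}), the difference in (\ref{KR}) equals $\frac12\int_0^1\mathcal I_\theta\,d\theta$, where
$$\mathcal I_\theta=\sum_{j,t=1}^N\kappa(t-j)\,\E\,\partial_t\partial_jF(\mathbf X).$$
Here $\mathbf X=(X_1,\ldots,X_N)$, and $X$ is centered Gaussian with spectral density $f_\theta$. We shall prove that
\begin{equation}\label{goal}
|\mathcal I_\theta|\leq CNe_*/\ell_d(m),\qquad 0\leq\theta\leq1 .
\end{equation}

\noindent{\bf Step 2: integration by parts.}
The Gaussian space spanned by $X$ is identified with the Hermitian functions of $L^2(f_\theta)$ through $X_t\leftrightarrow e^{it\lambda}$. Let $\zeta_t$ and $U_t$ correspond to $e^{it\lambda}/(2\pi f_\theta)$ and $e^{it\lambda}h/f_\theta$. Then
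$$\E\zeta_tX_j={\bf 1}_{t=j},\qquad \E U_tX_j=\kappa(t-j),\qquad \E U_t^2=\int\frac{h^2}{f_\theta}\leq Ce_*^2,\qquad \tau^2:=\E\zeta_t^2=\frac1{4\pi^2}\int\frac1{f_\theta}.$$
Since $f_\theta\geq f_0$, with equality for $|\lambda|\geq1/3$, we have $c\leq\tau\leq C$. Let $Z_t=\zeta_t/\tau$. Let $H_k$ be the Hermite polynomials, normalized by $\E H_k(Z_t)^2=k!$, and let $(\mathbf e_j)$ be the canonical basis of $\R^N$.

Let $G$ be a polynomial of degree at most $k$ in finitely many elements of the Gaussian space. We claim that, for $1\leq j\leq N$,
\begin{equation}\label{ibp}
|\E[G\,\partial_jF(\mathbf X)]|\leq\tau\sqrt{k+1}\;(\E G^2)^{1/2}.
\end{equation}
Indeed, project all the variables on $Z_j$. This gives $\mathbf X=\mathbf X^\perp+\tau^{-1}Z_j\mathbf e_j$ and $G=\sum_{l=0}^kG_lH_l(Z_j)$, where $(\mathbf X^\perp,G_0,\ldots,G_k)$ is independent of $Z_j$. Integrating by parts in $Z_j$,
$$\E[G\,\partial_jF(\mathbf X)]=\tau\,\E\Big[\big(F(\mathbf X)-F(\mathbf X^\perp)\big)\sum_{l=0}^kG_lH_{l+1}(Z_j)\Big].$$
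The vectors $\mathbf X$ and $\mathbf X^\perp$ differ in one coordinate, so the first factor is bounded by $1$. The second factor has second moment $\sum_l(l+1)!\,\E G_l^2\leq(k+1)\E G^2$. This proves (\ref{ibp}).

By (\ref{stein}), $\mathcal I_\theta=\sum_j\E[U_j\,\partial_jF(\mathbf X)]$. Hence (\ref{ibp}) with $k=1$ gives $|\mathcal I_\theta|\leq CNe_*$, which is (\ref{goal}) for $d\geq0$.

\medskip\noindent{\bf Step 3: the logarithmic gain for $d<0$.}
We replace the derivative $\partial_t$ by a finite difference with a large step $M$. Adding $M\mathbf e_t$ to $\mathbf X$ amounts to adding $M\tau$ to $Z_t$. The likelihood ratio of this shift is $\sum_{k\geq0}(M\tau)^kH_k(Z_t)/k!$, a series converging in $L^2$. Using (\ref{stein}) for the term $k=1$, we get
\begin{equation}\label{shift}
\E\big[\partial_jF(\mathbf X+M\mathbf e_t)-\partial_jF(\mathbf X)\big]=M\,\E\,\partial_t\partial_jF(\mathbf X)+\sum_{k\geq2}\frac{(M\tau)^k}{k!}\E[H_k(Z_t)\,\partial_jF(\mathbf X)].
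\end{equation}
Multiply by $\kappa(t-j)$ and sum over $1\leq j,t\leq N$. By (\ref{stein}), the left side becomes
$$\sum_{t=1}^N\E\big[U_t\big(F(\mathbf X+M\mathbf e_t)-F(\mathbf X)\big)\big].$$
Its modulus is at most $CNe_*$, whatever the value of $M$. Thus
\begin{equation}\label{MI}
M|\mathcal I_\theta|\leq CNe_*+\sum_{j=1}^N\sum_{k\geq2}\frac{(M\tau)^k}{k!}|R_{j,k}|,\qquad R_{j,k}:=\sum_{t=1}^N\kappa(t-j)\,\E[H_k(Z_t)\,\partial_jF(\mathbf X)].
\end{equation}

For $t\notin\{1,\ldots,N\}$, the variable $Z_t$ is independent of $\mathbf X$, so the expectation in $R_{j,k}$ vanishes for such $t$. Consequently
$$R_{j,k}=\lim_{K\to\infty}\E[G_K\,\partial_jF(\mathbf X)],\qquad G_K=\sum_{|l|<K}\Big(1-\frac{|l|}K\Big)\kappa(l)\,H_k(Z_{j+l}).$$
The spectral density $p=1/(4\pi^2\tau^2f_\theta)$ of $(Z_t)$ is a probability density on the circle. It satisfies $p(\lambda)\leq C|\lambda|^{-x}$ with $x=-2d\in(0,1)$. The process $(H_k(Z_t))$ has spectral density $k!\,p^{*k}$. If $h_K$ denotes the Fej\'er mean of $h$, we therefore have
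$$\E G_K^2=4\pi^2k!\int h_K^2\,p^{*k}.$$
Take $q=1/x^2$, $v=2/(1-x^2)$ and $y=2/(1+x^2)$, so that $2/v+1/q=1$ and $2/y=1+1/q$. Since $xy<1$, Young's inequality gives, for all $k\geq2$,
$$\|p^{*k}\|_{L^q}\leq\|p*p\|_{L^q}\leq\|p\|_{L^y}^2\leq C .$$
Since $\delta_d<|d|$, we have $0\leq h\leq C\delta m^{2d}$, and $h$ is supported in $[-1/m,1/m]$. Hence
$$\|h_K\|_{L^v}\leq\|h\|_{L^v}\leq C\delta m^{2d-1/v}=Ce_*m^{-\nu},\qquad\nu=(x-x^2)/2>0 .$$
H\"older's inequality and (\ref{ibp}) now yield $|R_{j,k}|\leq C\sqrt{(k+1)!}\;e_*m^{-\nu}$.

By the Cauchy--Schwarz inequality, for $z\geq0$,
$$\sum_{k\geq0}z^k\sqrt{\frac{k+1}{k!}}\leq\Big(\sum_{k\geq0}\frac{k+1}{2^k}\Big)^{1/2}\Big(\sum_{k\geq0}\frac{(2z^2)^k}{k!}\Big)^{1/2}=2e^{z^2}.$$
So (\ref{MI}) gives $M|\mathcal I_\theta|\leq CNe_*(1+m^{-\nu}e^{M^2\tau^2})$. The choice $M=\tau^{-1}\sqrt{\nu\log m}$ proves (\ref{goal}).

\medskip\noindent{\bf Step 4: stationarity.}
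For each $N$, (\ref{KR}) and (\ref{goal}) give a coupling of $P_0$ and $P_1$ with at most $CNe_*/\ell_d(m)$ expected disagreements. Extend it to a coupling of the two full processes by using their conditional laws. Then shift time by an independent index, uniform on $\{1,\ldots,N\}$. The resulting laws on $\R^\Z\times\R^\Z$ have fixed marginals, so they are tight. Any weak limit point is shift invariant. As the set $\{X^0_0\neq X^1_0\}$ is open, its probability under the limit is at most $Ce_*/\ell_d(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
The upper bound follows from Theorem \ref{upper}, proved below, because $r_N$ is nonincreasing in $d$. For the lower bound, fix $d\in[d_0,d_1)$ and let the constants depend on $d$ too. The theorem is the case $d=d_0$.

\medskip\noindent{\bf Step 1: the two hypotheses.}
Use (\ref{pair}) with $\delta=b'm^{-\beta}$, where $0<b'\leq\min(\delta_d,\,d_1-d,\,\beta/2)$ is a small constant. We can write
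$$f_1(\lambda)=m^{-2\delta}|\lambda|^{-2(d+\delta)}\max\big(1,(m|\lambda|)^{2\delta}\big).$$
If $b'$ is small enough, $m^{-2\delta}\in[1/L,1]$ for all $m\geq3$. For $u=m|\lambda|\geq1$, convexity in the exponent gives $u^{2\delta}-1\leq(2\delta/\beta)(u^\beta-1)\leq|\lambda|^\beta$. Thus $f_1\in\F(d+\delta,\beta)$, and clearly $f_0\in\F(d,\beta)$.

Suppose that $P_0$ and $P_1$ have a coupling under which $\Omega=\{\|X^0-X^1\|_0\leq\eps N\}$ has probability at least $1/2$. Corrupt $X^0$ by setting $Y=X^1$ on $\Omega$ and $Y=X^0$ elsewhere. On $\Omega$, any estimator satisfies
$$(\widehat d(Y)-d)^2+(\widehat d(X^1)-d-\delta)^2\geq\delta^2/2 .$$
Therefore
\begin{equation}\label{two}
\Risk(\widehat d,f_0,\eps)+\Risk(\widehat d,f_1,0)\geq\delta^2/4 .
\end{equation}

\noindent{\bf Step 2: the contamination term.}
Let $\eps>0$, $\omega=\omega(d,\beta,\eps)$ and $m=K\omega^{-1/\beta}$ with $K\geq3$. Then
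$$\delta m^{d-1/2}=b'K^{-(\beta+1/2-d)}\,\eps\,\ell_d(1/\eps).$$
Since $\eps\,\ell_d(1/\eps)\leq\sqrt\eps$, we have $\log m\geq c\log(1/\eps)$, with $c$ independent of $K$. For a large enough constant $K$, Theorem \ref{coupling} therefore gives $\Pr(X^0_t\neq X^1_t)\leq\eps/2$. By Markov's inequality, $\Pr(\Omega)\geq1/2$. As $\delta=b'K^{-\beta}\omega$, (\ref{two}) yields
\begin{equation}\label{tradeoff}
\Risk(\widehat d,f_0,\eps)+\sup_{d'\in I}\ \sup_{f\in\F(d',\beta)}\Risk(\widehat d,f,0)\geq c\,\omega(d,\beta,\eps)^2 .
\end{equation}

\noindent{\bf Step 3: the sampling term.}
This term goes back to Giraitis {\it et al.} (1997). We give a proof that applies at every $d$. Take $m=3N^{1/(2\beta+1)}$, and let $g$ be as in (\ref{gint}).

In the span of $e^{i\lambda},\ldots,e^{iN\lambda}$, choose a basis $(\varphi_j)$ that is orthonormal in $L^2(f_0)$ and orthogonal in $L^2(f_1)$. Put $\mu_j=\int|\varphi_j|^2gf_0\geq0$. By Jensen's inequality, the Kullback--Leibler divergence satisfies
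$$\mathrm{KL}(P_1\|P_0)=\frac12\sum_j\big(\mu_j-\log(1+\mu_j)\big)\leq\frac14\sum_j\mu_j^2\leq\frac14\int g^2f_0\sum_j|\varphi_j|^2 .$$
With $\mathcal D(x)=\sum_{t=1}^Ne^{itx}$, we have $\varphi_j(\lambda)=\frac1{2\pi}\int\varphi_j(y)\mathcal D(\lambda-y)\,dy$. Bessel's inequality in $L^2(f_0)$ gives
$$\sum_j|\varphi_j(\lambda)|^2\leq\frac1{4\pi^2}\int_{-\pi}^\pi|\mathcal D(\lambda-y)|^2|y|^{2d}\,dy .$$
Recall that $\int|\mathcal D|^2=2\pi N$ and $|\mathcal D(x)|\leq CN/(1+N|x|)$, where distances are taken on the circle.
\begin{itemize}
\item If $d\geq0$, then $|y|^{2d}\leq|\lambda|^{2d}+|\lambda-y|^{2d}$. So the integral is at most $CN(|\lambda|^{2d}+N^{-2d})$.
\item If $d<0$, the region $|y|\geq|\lambda|/2$ contributes at most $CN|\lambda|^{2d}$. So does the remaining region, on which $|\mathcal D(\lambda-y)|^2\leq CN/|\lambda|$.
\end{itemize}
Since $m\leq3N$, in both cases $f_0\sum_j|\varphi_j|^2\leq CN(m|\lambda|)^{-2d_+}$ for $m|\lambda|\leq1$. By (\ref{gint}), $\mathrm{KL}(P_1\|P_0)\leq CN\delta^2/m\leq Cb'^2$.

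For $b'$ small, Pinsker's inequality gives a coupling with $\Pr(X^0=X^1)\geq1/2$. Then (\ref{two}) holds with $\delta=cN^{-\beta/(2\beta+1)}$. Together with (\ref{tradeoff}) and $\Risk(\widehat d,f,0)\leq\Risk(\widehat d,f,\eps)$, this proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $r=r_N(d,\beta,\eps)$ and $m_1=r^{-1/\beta}$. Since $|\widehat d_N-d|\leq1$, we may assume that $m_1$ exceeds any fixed constant. By (\ref{rate}),
$$m_1^{2\beta+1}\leq N\qquad\mbox{and, if }\eps>0,\qquad\eps\,\ell_d(1/\eps)\,m_1^{1/2-d}\leq m_1^{-\beta}=r .$$
The second inequality implies $\beta\log m_1\leq\log(1/\eps)$.

Let $m_*$ be the power of two in $(m_1/2,m_1]$. For $m_1$ large, $m_*\in\mathcal M_N$ and
$$\eps\sqrt{\log m_*}\;m_*^{1/2-d}\leq m_1^{-\beta}\sqrt{\log m_1}\leq c_1,\qquad\eps\,\ell_d(m_*)\,m_*^{1/2-d}\leq Cr .$$
So Property \ref{fixed} applies to every $m\leq m_*$ in $\mathcal M_N$, and gives
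$$|\widehat d_N(m)-d|\leq bm^{-\beta}+\Xi,\qquad\Xi:=Cr+\max_{m\in\mathcal M_N,\ m\leq m_*}\xi_m .$$
Summing a geometric series, $\E\Xi^2\leq Cr^2+Cm_*/N\leq Cr^2$.

If $\widehat m<m_*$, the stopping rule gives $4b\widehat m^{-\beta}<2b\widehat m^{-\beta}+2\Xi$. Hence $|\widehat d_N-d|\leq2\Xi$. If $\widehat m\geq m_*$, the rule did not stop between $m_*$ and $\widehat m$, so
$$|\widehat d_N-d|\leq|\widehat d_N(m_*)-d|+\frac{4b\,m_*^{-\beta}}{1-2^{-\beta}}\leq Cr+\Xi .$$
Since $\Xi$ does not depend on the outliers, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{adaptbeta}]
With the clipping level given by $\beta_1$, the constants in Lemma \ref{second} and Property \ref{fixed} can be chosen uniformly in $\beta\in[\beta_0,\beta_1]$. Moreover, (\ref{class}) with $(\beta,L)$ implies (\ref{class}) with $(\beta_0,L\pi^{\beta_1})$. By Theorem \ref{upper}, the risk of $\check d$ is then at most $CP^{-c}$. By Chebyshev's inequality, with probability tending to one,
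$$d\leq d^\sharp\leq d+\frac2{\log P}\qquad\mbox{and}\qquad\xi_m\leq\sqrt{\frac mN}\,\log N\quad\mbox{for all }m\in\mathcal M_N .$$
We work on this event and take $N$ large, so that $\ell_{d^\sharp}=\ell_d$.

The function $t$ is increasing and $t(2m)\leq Ct(m)$. Let $m_*\geq m_0$ be the smallest power of two with $m_*^{-\beta}\leq t(m_*)$. As $t(m)\to0$ uniformly for each fixed $m$, we have $m_*\to\infty$. By minimality, $t(m_*)\leq Cm_*^{-\beta}$. Hence $m_*\in\mathcal M'$.

Every $m\in\mathcal M'$ satisfies $m\leq N$ and $m^{\beta_0/2}\leq1/\eps$. So $\log m\leq C\log P$ and $m^{d^\sharp-d}\leq C$. At the largest element $m\geq m_*$ of $\mathcal M'$ we get
$$\eps\sqrt{\log m}\;m^{1/2-d}\leq Cm^{-\beta_0/2}\sqrt{\log m}\leq c_1 .$$
Therefore Property \ref{fixed} applies throughout $\mathcal M'$. It gives a constant $C_1$ such that $|\widehat d_N(m)-d|\leq C_1t(m)$ for all $m\geq m_*$ in $\mathcal M'$. If $A\geq2C_1$, then $\widetilde m\leq m_*$, and
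$$|\widetilde d_N-d|\leq(A+C_1)\,t(m_*)\leq Cm_*^{-\beta}.$$
Finally, $m_*^{-\beta}\leq t(m_*)$ implies one of the inequalities
$$m_*^{-\beta}\leq2\sqrt{m_*/N}\,\log N\qquad\mbox{or}\qquad m_*^{-\beta}\leq C\eps\,\ell_d(1/\eps)\,m_*^{1/2-d}.$$
Solving for $m_*$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{noadapt}]
The condition on $\alpha$ means that $\omega(d,\beta_0,\eps)$ exceeds $N^{-\beta_0/(2\beta_0+1)}$ by a positive power of $N$. In (\ref{tradeoff}) applied with $\beta_0$, the second term on the left is thus negligible compared with the right side. This gives the first claim. Both exponents in (\ref{rate}) are strictly increasing in $\beta$. Hence, for $\beta>\beta_0$, both terms of $r_N(d,\beta,\eps)$ are smaller than $\omega(d,\beta_0,\eps)$ by a positive power of $N$.
\end{proof}

\begin{lemma}\label{second}
Under Assumption $F(d,\beta)$ with $d\in I$, the following hold for all $m$ larger than a constant:
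\begin{enumerate}
\item $c\,m^d\leq\sigma_m\leq C\,m^d$ and $|\log_2(\sigma_{2m}/\sigma_m)-d|\leq Cm^{-\beta}$;
\item $\Var(D_t)\leq C$, and the covariance matrix of every finite section of $(D_t)$ has norm at most $Cm^{2d_+}$;
\item the covariance matrix of every finite section of $(S_k)$ has norm at most $Cm^{2d}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{second}]
We have $f(\lambda)\leq C|\lambda|^{-2d}$. So the spectral density $4\sin^2(m\lambda/2)f(\lambda)$ of $(D_t)$ has integral at most $C$ and supremum at most $Cm^{2d_+}$. This proves 2.

Let $\widehat w(x)=\int w(u)e^{-iux}du$ and $W_m(x)=\sum_{l\in\Z}\widehat w(x+2\pi ml)$. By Poisson's formula, $\sum_ta_te^{-it\lambda}=\sqrt m\,W_m(m\lambda)$. Hence
$$\Cov(S_0,S_k)=\int_{-\pi m}^{\pi m}e^{ikx}\,4\sin^2(x/2)\,|W_m(x)|^2f(x/m)\,dx .$$
As $\widehat w$ is a Schwartz function, for every $q>1$ and $|x|\leq\pi m$ we have
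$$|W_m(x)-\widehat w(x)|\leq C_qm^{-q},\qquad |W_m(x)|\leq C_q(1+|x|)^{-q}.$$
The factor multiplying $e^{ikx}$ is thus at most $Cm^{2d}(1+|x|)^{-2}$. Its $2\pi$-periodization is the spectral density of $(S_k)$, and is at most $Cm^{2d}$. This proves 3.

Taking $k=0$, and using (\ref{class}) and the bounds on $W_m$ with $q$ large, we get
$$\sigma_m^2=c_0m^{2d}\big(K(d)+O(m^{-\beta})\big),\qquad K(d)=\int_\R4\sin^2(x/2)\,|\widehat w(x)|^2|x|^{-2d}dx .$$
The function $K$ is continuous and positive on $I$, which gives 1.
\end{proof}

\begin{lemma}\label{compare}
Let $0<s\leq C_0\sqrt m$. For all $\Gamma,\Gamma'\in\mathcal K_s$,
$$\frac{|a^\top(\Gamma'-\Gamma)a|}{s^2}\leq C\Big(|T(\Gamma')-T(\Gamma)|+\frac{\sqrt m}s\,\|\rho(\Gamma')-\rho(\Gamma)\|_*\Big),$$
where $C$ depends only on $V$, $V'$ and $C_0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{compare}]
Let $B=\Gamma'-\Gamma$, $\eta=\|\gamma'-\gamma\|_*$ and $u=a/s$. On $\mathcal K_s$ we have $\gamma_0=-2\log\rho_0$ and $\gamma_k=\gamma_0+\log\rho_k$ for $k\geq1$, and all the $\rho_k$ are at least $e^{-2V}$. Therefore $\eta\leq C\|\rho(\Gamma')-\rho(\Gamma)\|_*$. We also have
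\begin{equation}\label{rows}
u_i^2\leq\frac1{ms^2},\qquad\sum_jB_{ij}^2\leq2m\eta^2,\qquad|(Bu)_i|\leq\frac{\sqrt{2m}\,\eta}s .
\end{equation}

For $\theta\in[0,1]$, let $\Gamma^\theta=\Gamma+\theta B\in\mathcal K_s$ and $G\sim\mathcal N(0,\Gamma^\theta)$. Put
$$U=\sum_iu_i\sin G_i,\qquad\mu=\E\cos G_1\in[e^{-V/2},1],\qquad\chi_i=\cos G_i-\mu .$$
Formula (\ref{interp}) gives
\begin{equation}\label{deriv}
2\,\frac d{d\theta}T(\Gamma^\theta)=\E\Big[\Phi''(U)\big(\mu^2u^\top Bu+2\mu R_1+R_2\big)\Big]-B_{11}\,\E[U\Phi'(U)],
\end{equation}
where $R_1=\sum_i(Bu)_iu_i\chi_i$ and $R_2=\sum_{i,j}B_{ij}u_iu_j\chi_i\chi_j$.

By (\ref{poincare}), $\E U^2\leq V'$ and
\begin{equation}\label{lin}
\E\Big(\sum_iz_i\chi_i\Big)^2\leq V's^2\sum_iz_i^2\qquad\mbox{for all }z\in\R^m .
\end{equation}
Together with (\ref{rows}), this gives $\E R_1^2\leq2V'm\eta^2/s^2$.

Next, $|\E\chi_i\chi_j|=\mu^2(\cosh\Gamma^\theta_{ij}-1)\leq|\Gamma^\theta_{ij}|$, and $\sum_j(\Gamma^\theta_{ij})^2\leq\|\Gamma^\theta\|\,\Gamma^\theta_{ii}\leq VV's^2$. The Cauchy--Schwarz inequality in each row yields
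$$|\E R_2|\leq\frac1{ms^2}\sum_{i,j}|B_{ij}|\,|\Gamma^\theta_{ij}|\leq C\eta\,\frac{\sqrt m}s .$$
Applying (\ref{poincare}), then (\ref{lin}), then (\ref{rows}),
$$\Var R_2\leq4V's^2\sum_iu_i^2\,\E\Big(\sum_jB_{ij}u_j\chi_j\Big)^2\leq4V'^2s^4\sum_{i,j}u_i^2u_j^2B_{ij}^2\leq8V'^2\eta^2 .$$

We have $|\Phi'|\leq1$, $0<\Phi''\leq1$, $|B_{11}|\leq\eta$ and $1\leq C_0\sqrt m/s$. Thus (\ref{deriv}) becomes
$$\Big|2\,\frac d{d\theta}T(\Gamma^\theta)-\mu^2\,\E[\Phi''(U)]\;u^\top Bu\Big|\leq C\eta\,\frac{\sqrt m}s .$$
Since $\Phi''(x)=(1+x^2)^{-3/2}$ is convex in $x^2$, Jensen's inequality gives $\mu^2\,\E\Phi''(U)\geq e^{-V}(1+V')^{-3/2}$. The number $u^\top Bu$ does not depend on $\theta$, so integrating over $\theta\in[0,1]$ proves the lemma.
\end{proof}

\end{document}
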